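\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Div}{\nabla\!\cdot\!}
\newcommand{\Divz}{\nabla_{\!z}\!\cdot\!}
\newcommand{\Leb}{\mathcal{L}^d}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\BV}{\mathrm{BV}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\title{Mimicking diffusions with the probability-flow ODE:\\ a short self-contained proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

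\begin{document}
\maketitle

\begin{abstract}
\noindent
Cont (2026) showed that the probability-flow ODE of a diffusion has a unique regular Lagrangian flow, and that this flow reproduces the marginals of the diffusion, when the drift has bounded variation, the score is Sobolev and the divergence of the velocity is bounded below. His proof invokes the Ambrosio--DiPerna--Lions theory.

We prove the same theorem from textbook analysis. One explicit test function shows that a solution of the continuity equation remains a solution after multiplication by a solution of the transport equation. We apply this rule to the density of the diffusion and expand a square. It follows that the flows of the mollified velocities converge, and existence, uniqueness and marginal matching come out together. The argument uses no renormalisation theorem, comparison principle or superposition principle. It also shows that the flow is invertible almost everywhere without an upper bound on the divergence.
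\end{abstract}

\section{From diffusion marginals to a deterministic flow}

\subsection{Diffusion models and the probability-flow ODE}

Score-based generative models often replace the simulation of a diffusion
\begin{equation}\label{eq:sde}
\dd X_t=f(X_t,t)\,\dd t+\sigma(t)\,\dd W_t,\qquad t\in[0,T],
\end{equation}
by the integration of an ordinary differential equation \cite{Song}. If $p_t$ is the density of $X_t$, the Fokker--Planck equation can be written as
\begin{equation}\label{eq:v}
\partial_tp+\Div(pv)=0,\qquad v(x,t):=f(x,t)-\tfrac12\sigma(t)^2\nabla\log p_t(x).
\end{equation}
This suggests that the \emph{probability-flow ODE} (PF-ODE)
\begin{equation}\label{eq:ode}
\tfrac{\dd}{\dd t}Z(t,x)=v\big(Z(t,x),t\big),\qquad Z(0,x)=x,
\end{equation}
carries $p_0$ onto $p_t$. The main theorem of Cont \cite[Theorem~4.5]{Cont} makes this precise for velocities that may be discontinuous. We restate it as Theorem~\ref{thm:main}.

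The proof in \cite{Cont} verifies three conditions on $v$ and then quotes a combination of four theorems from Ambrosio's theory of $\BV$ vector fields \cite{Amb04,Amb08}. The difficulty lies in those theorems, and the diffusion does not remove it (Remark~\ref{rem:contains}). Written out, the argument has four stages:
\begin{enumerate}
\item renormalisation, from two commutator estimates and a pointwise optimisation over mollifiers which shows that a defect measure vanishes;
\item a comparison principle for the continuity equation;
\item the construction of a generalised flow, as a measure on path space;
\item a proof that the conditional measures of this generalised flow are Dirac masses.
\end{enumerate}

\subsection{Contributions}

We prove the theorem, with its original assumptions and constants, in two stages.
\begin{itemize}
\item The \emph{Eulerian} stage is a product rule: if $u$ solves the continuity equation and $g$ solves the transport equation, then $ug$ solves the continuity equation. It is obtained by inserting one test function in the equation for $u(x)g(y)$. This replaces stage~1, with no chain rule, no defect measure and no splitting of $Dv$ into regular and singular parts.
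\item The \emph{Lagrangian} stage is a variance computation. Let $Z^n$ be the flows of the mollified velocities, and let $g$ be a weak limit of the transport solutions they generate from a terminal value $\varphi$ at time $\tau$. Since $p$ and $pg$ both solve the continuity equation,
\[
\int p_0\,|\varphi(Z^n_\tau)-g_0|^2\;\longrightarrow\;(1-2+1)\int p_\tau\varphi^2=0 .
\]
So the maps $Z^n$ themselves converge. This replaces stages~2--4. No uniqueness theorem for either PDE has to be proved first.
\end{itemize}
The outside facts used are It\^o's formula, the Cauchy--Lipschitz theorem with Liouville's formula, the Radon--Nikodym theorem and weak-$*$ compactness in $L^\infty$. The other results of \cite{Cont}, on the Fokker--Planck equation, score regularity and learned scores, are neither used nor reproved.

\subsection{Relation with previous research}

The shortest treatment of stage~1 that we know is due to Trevisan \cite[Section~2]{Tre15}. He observed that a single commutator estimate suffices if the quantity $\Divz(\rho\,Mz)$ is kept in one piece, and our estimate \eqref{eq:key} is a bilinear version of his. His argument goes through an approximate chain rule, Reshetnyak's continuity theorem and an infimum of measures over all kernels. It relies on stages~2--4 to obtain a flow.

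Averaging a kernel along a linear flow is Alberti's idea; see \cite{Amb08}. Position-dependent kernels were introduced by Lerner \cite{Ler}, who built them from the rank-one theorem. Hauray and Le~Bris \cite{HLB} combined these with a doubling of variables to prove uniqueness of the flow. Huysmans and Said \cite{HS} use Alberti's kernel with a position-dependent matrix, as we do, to bound mixing by divergence-free fields. Product rules are known consequences of renormalisation, see for example \cite{CJMO}, and Galeati, Leahy and Nilssen \cite{GLN} derive one by doubling variables for rough equations.

Duality between the two PDEs goes back to DiPerna and Lions \cite{DL}, as does the passage from weak to strong convergence through squares; see also \cite{DeL}. Their construction of the flow avoids path space. It requires two-sided control of the compression, and is preceded by renormalisation, uniqueness and stability theorems.

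The individual devices are thus known. Our contribution is to combine them so that these intermediate theorems are no longer needed.

\subsection{Outline}

Section~\ref{sec:setting} lists the assumptions. Section~\ref{sec:euler} proves the product rule. Section~\ref{sec:lagrange} proves the theorem and a corollary on time reversal. Section~\ref{sec:discussion} records two consequences for sampling.

\section{Definitions and assumptions}\label{sec:setting}

Let $X$ be a weak solution of \eqref{eq:sde} in $\R^d$, with $\sigma$ scalar and marginal densities $p_t$. We write $\Leb$ for Lebesgue measure, $v_t=v(\cdot,t)$, $Z_t=Z(t,\cdot)$ and $\Omega_R=[0,T]\times\overline{B}_R$. Matrices carry the Frobenius norm. We fix a probability density $\eta\in C_c^\infty(B_1)$ and set $\eta_n=n^d\eta(n\,\cdot)$. Convolutions act in space only. The assumptions and their labels are those of \cite{Cont}.

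\begin{assumption}[Diffusion coefficient (E1)]
For some $\epsilon>0$, $\epsilon\le\sigma\le\epsilon^{-1}$ a.e.
\end{assumption}

\begin{assumption}[Drift (D$_{\mathrm L}$)]\
\begin{enumerate}
\item[(D0)] $f\in L^2_\loc([0,T]\times\R^d)$;
\item[(D1)] $f\in L^1([0,T];\BV_\loc)$;
\item[(D2)] the distribution $\Div f$ lies in $L^1([0,T];L^1_\loc)$, and $[\Div f]^-\in L^1([0,T];L^\infty)$;
\item[(D3)] $f=f_1+f_2$ with $\frac{f_1}{1+|x|}\in L^1([0,T];L^1)$ and $\frac{f_2}{1+|x|}\in L^1([0,T];L^\infty)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Initial distribution (I)]
The density $p_0$ is bounded, with finite second moment and finite entropy.
\end{assumption}

\begin{assumption}[Score regularity (S)]\
\begin{enumerate}
\item[(S1)] $p_t>0$ a.e.\ for every $t\in[0,T]$, $p\in L^\infty((0,T);L^1\cap L^\infty)$, the second moments of $p_t$ are bounded, and $t\mapsto p_t\Leb$ is narrowly continuous;
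\item[(S2)] $\nabla\log p\in L^1((0,T);W^{1,1}_\loc)$;
\item[(S3)] $\|[\Delta\log p_t]^+\|_\infty\le\Lambda(t)$ with $\Lambda\in L^1(0,T)$;
\item[(S4)] $|\nabla\log p_t(x)|\le A(t)(1+|x|)$ a.e., with $A\in L^1(0,T)$.
\end{enumerate}
\end{assumption}

\begin{definition}[Regular Lagrangian flow]
A measurable map $Z:[0,T]\times\R^d\to\R^d$ is a \emph{regular Lagrangian flow} of $v$, with compressibility constant $L$, if
\begin{enumerate}
\item[(i)] for a.e.\ $x$, $Z_t(x)=x+\int_0^tv_s(Z_s(x))\,\dd s$ for all $t$, the integral converging absolutely;
\item[(ii)] $(Z_t)_\#\Leb\le L\Leb$ for all $t$.
\end{enumerate}
\end{definition}

\begin{definition}[Continuity and transport equations]
Let $v$ and $\Div v$ be integrable on every $\Omega_R$, and let $0<\tau\le T$. Bounded Borel functions $u$ and $g$ on $[0,\tau]\times\R^d$ solve the \emph{continuity equation} and the \emph{transport equation}, respectively, if for all $t\in[0,\tau]$ and $\psi\in C_c^\infty(\R^d)$,
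\begin{align}
\int u_t\psi-\int u_0\psi&=\int_0^t\!\!\int u_s\,v_s\cdot\nabla\psi\,\dd x\,\dd s,\tag{C}\label{eq:C}\\
\int g_t\psi-\int g_0\psi&=\int_0^t\!\!\int g_s\,\big(v_s\cdot\nabla\psi+\psi\,\Div v_s\big)\,\dd x\,\dd s.\tag{T}\label{eq:T}
\end{align}
We call $u$ \emph{integrable} if $\sup_t\|u_t\|_{L^1}<\infty$.
\end{definition}

A bounded, weak-$*$ continuous curve $(u_t)$ in $L^\infty$ is always identified with the bounded Borel function $\limsup_n u_t*\eta_n(x)$. For every $t$, this function equals $u_t$ a.e.

\section{Eulerian viewpoint: a product rule}\label{sec:euler}

We consider the following conditions on a velocity field:
\begin{enumerate}
\item[(R1)] $v\in L^1([0,T];\BV_\loc)$;
\item[(R2)] the distribution $\Div v$ lies in $L^1([0,T];L^1_\loc)$, and $[\Div v]^-\in L^1([0,T];L^\infty)$;
\item[(R3)] $|v_t(x)|\le(1+|x|)\big(a_t(x)+c(t)\big)$ a.e., with $0\le a\in L^1([0,T]\times\R^d)$ and $0\le c\in L^1(0,T)$.
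\end{enumerate}

\begin{proposition}[Product rule]\label{prop:product}
Assume \textup{(R1)} and $\Div v\in L^1([0,T];L^1_\loc)$. Let $u$ solve \eqref{eq:C} and let $g$ solve \eqref{eq:T} on $[0,\tau]$.
\begin{enumerate}
\item[\textup{(a)}] The product $ug$ solves \eqref{eq:C}.
\item[\textup{(b)}] If \textup{(R3)} holds and $u$ is integrable, then $\int u_\tau g_\tau=\int u_0g_0$.
\end{enumerate}
\end{proposition}

The idea is to pair $u(x)$ with $g(x+h)$ for small $h$. The resulting error involves the derivative of $g(x+h)$ in the direction $Dv(x)h$. This is a derivative along a linear flow in the variable $h$, so its average over a long orbit of that flow is small.

\begin{proof}
We may assume $|u|,|g|\le1$. Fix $\psi\in C_c^\infty(\R^d)$. Solutions restrict to shorter intervals, so for (a) it suffices to show that
\[
\mathcal D:=\Big[\int u_tg_t\psi\Big]_{t=0}^{t=\tau}-\int_0^\tau\!\!\int u_tg_t\,v_t\cdot\nabla\psi\,\dd x\,\dd t
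\]
vanishes. Let $\Phi\in C_c^\infty([0,\tau]\times\R^d\times\R^d)$ satisfy $\int\Phi(t,x,z)\,\dd z=\psi(x)$ for all $(t,x)$. It will be chosen in Step~3.

\medskip
\emph{Step 1: doubling the space variable.} For $\Psi\in C_c^\infty([0,\tau]\times\R^d\times\R^d)$,
\[
\Big[\iint u_t(x)g_t(y)\Psi\Big]_0^\tau
=\iiint u_t(x)g_t(y)\Big(\partial_t\Psi+v_t(x)\cdot\nabla_x\Psi+v_t(y)\cdot\nabla_y\Psi+\Psi\,\Div v_t(y)\Big).
\]
When $\Psi=\chi(t)\alpha(x)\beta(y)$, this is the Leibniz rule for the absolutely continuous functions $\chi(t)$, $\int u_t\alpha$ and $\int g_t\beta$. Any $\Psi$ is a $C^1$ limit of sums of such products supported in a fixed compact set, which gives the general case.

Take $\Psi=\varepsilon^{-d}\Phi\big(t,x,\frac{y-x}{\varepsilon}\big)$ and substitute $y=x+\varepsilon z$. With $U_\varepsilon(t,x,z):=u_t(x)g_t(x+\varepsilon z)$, we get
\begin{multline}\label{eq:double}
\Big[\iint U_\varepsilon\Phi\Big]_0^\tau-\iiint U_\varepsilon\big(\partial_t\Phi+v_t(x)\cdot\nabla_x\Phi\big)\\
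=\iiint U_\varepsilon\Big(\frac{v_t(x+\varepsilon z)-v_t(x)}{\varepsilon}\cdot\nabla_z\Phi+\Phi\,(\Div v_t)(x+\varepsilon z)\Big).
\end{multline}
For each $t$, $U_\varepsilon\to u_t(x)g_t(x)$ boundedly and locally in measure as $\varepsilon\to0$. Since $\int\Phi\,\dd z=\psi$, the left side tends to $\mathcal D$.

\medskip
\emph{Step 2: the right side.} By (R1), the spatial derivative $Dv$ is a matrix-valued measure on $[0,\tau]\times\R^d$, finite on bounded sets. Write $Dv=M\mu$, with $\mu=|Dv|$ and $|M|=1$. Then $\Div v\,\dd x\,\dd t=(\tr M)\,\mu$.

Translations are continuous in $L^1$. We may therefore replace $(\Div v_t)(x+\varepsilon z)$ in \eqref{eq:double} by $\int_0^1(\Div v_t)(x+r\varepsilon z)\,\dd r$, at the cost of an error that tends to $0$ with $\varepsilon$. For fixed $z$, the functions
\[
\frac{v_t(x+\varepsilon z)-v_t(x)}{\varepsilon}\qquad\text{and}\qquad\int_0^1(\Div v_t)(x+r\varepsilon z)\,\dd r
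\]
are the densities of the averages, over $r\in[0,1]$, of the measures $(Mz)\mu$ and $(\tr M)\mu$ translated by $-r\varepsilon z$. For the first, this is the fundamental theorem of calculus applied to a test function. The modified right side thus equals
\[
\int\!\dd z\int_0^1\!\dd r\int U_\varepsilon\,\Big(M(t,x)z\cdot\nabla_z\Phi+\Phi\tr M(t,x)\Big)\,\dd\mu(t,x),
\]
where $U_\varepsilon$, $\Phi$ and $\nabla_z\Phi$ are evaluated at $(t,x-r\varepsilon z,z)$. Bound $|U_\varepsilon|$ by $1$ and let $\varepsilon\to0$. By dominated convergence,
\begin{equation}\label{eq:key}
|\mathcal D|\le\iint\big|\Divz\big(\Phi(t,x,z)\,M(t,x)z\big)\big|\,\dd z\,\dd\mu(t,x).
\end{equation}

\emph{Step 3: the test function.} Fix $N>0$. For a matrix $Q$, set
\[
\eta^Q_s(z):=e^{-s\tr Q}\,\eta(e^{-sQ}z),\qquad \rho_Q:=\frac1N\int_0^N\eta^Q_s\,\dd s .
\]
These are probability densities. The function $\rho_Q(z)$ is smooth in $(Q,z)$, and it vanishes for $|z|\ge e^N$ when $|Q|\le1$. Differentiation gives $\partial_s\eta^Q_s+\Divz(\eta^Q_s\,Qz)=0$, so that
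\[
\Divz(\rho_Q\,Qz)=\frac{\eta-\eta^Q_N}{N}.
\]
Writing $M=Q+(M-Q)$, we deduce that for $|Q|\le1$,
\[
\int|\Divz(\rho_Q\,Mz)|\,\dd z\le\frac2N+\kappa_N|M-Q|,\qquad
\kappa_N:=\sqrt d+\sup_{|Q|\le1}\int|z||\nabla\rho_Q|\,\dd z<\infty .
\]
Now let $Q(t,x)$ be a smooth matrix field with $|Q|\le1$, and take $\Phi(t,x,z)=\psi(x)\rho_{Q(t,x)}(z)$ in \eqref{eq:key}:
\[
|\mathcal D|\le\frac2N\int|\psi|\,\dd\mu+\kappa_N\int|M-Q|\,|\psi|\,\dd\mu .
\]
The measure $|\psi|\mu$ is finite, so such fields $Q$ approximate $M$ in $L^1(|\psi|\mu)$. Letting $Q\to M$ and then $N\to\infty$ gives $\mathcal D=0$. This proves (a).

\medskip
\emph{Step 4: conservation of mass.} Test the equation for $ug$ with $\psi_R=\psi_1(\cdot/R)$, where $\psi_1\in C_c^\infty(B_2)$ equals $1$ on $B_1$ and $R\ge1$. By (R3),
\[
|ug\,v\cdot\nabla\psi_R|\le3\|\nabla\psi_1\|_\infty\,|u|\,(a+c)\,\mathbf 1_{\{|x|\ge R\}} .
\]
The function $|u|(a+c)$ is integrable on $[0,\tau]\times\R^d$, so letting $R\to\infty$ proves (b).
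\end{proof}

\section{Lagrangian viewpoint: construction of the probability flow}\label{sec:lagrange}

\begin{theorem}[{Well-posedness and marginal matching \cite[Theorem~4.5]{Cont}}]\label{thm:main}
Under \textup{(E1)}, \textup{(D$_{\mathrm L}$)}, \textup{(I)} and \textup{(S)}, the velocity $v$ of \eqref{eq:v} has the following properties.
\begin{enumerate}
\item[\textup{(i)}] It satisfies \textup{(R1)--(R3)}, and
\[
\|[\Div v_t]^-\|_\infty\le\Theta_-(t):=\|[\Div f(\cdot,t)]^-\|_\infty+\tfrac12\|\sigma\|_\infty^2\Lambda(t),\qquad\Theta_-\in L^1(0,T).
\]
\item[\textup{(ii)}] It has a regular Lagrangian flow $Z$ with compressibility constant $L=\exp\int_0^T\Theta_-(t)\,\dd t$. Any regular Lagrangian flow of $v$ has the same trajectory as $Z$ for a.e.\ initial point.
\item[\textup{(iii)}] For every $t\in[0,T]$, $(Z_t)_\#(p_0\Leb)=p_t\Leb$. Equivalently, $\Law(Z_t(\xi))=\Law(X_t)$ whenever $\xi\sim p_0$.
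\end{enumerate}
\end{theorem}

\begin{remark}[The $\BV$ difficulty is present in the statement]\label{rem:contains}
Let $b\in L^1([0,T];\BV)$ be bounded, divergence-free and supported in $B_1$. Let $q$ be a smooth positive probability density, constant on $B_2$ and Gaussian outside $B_3$. For $\sigma=1$ and $f=b+\frac12\nabla\log q$, the density $q$ is a stationary solution of the Fokker--Planck equation. A narrowly continuous probability solution against which the coefficients are integrable is the marginal flow of a weak solution of \eqref{eq:sde} \cite{Tre16}. All the assumptions then hold with $p_t=q$, and $v=b$. So Theorem~\ref{thm:main} contains Ambrosio's existence and uniqueness theorem for such fields $b$. This remark is not used below.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We regard functions of the initial point $x$ as random variables under $\PP:=p_0\Leb$, with expectation $\E$. By (S1), $\PP$ and $\Leb$ have the same null sets.

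\medskip
\emph{Step 1: the velocity and the density.} As $\sigma$ is bounded, (R1) follows from (D1) and (S2). Condition (R2) and the bound in (i) follow from $\Div v=\Div f-\frac12\sigma^2\Delta\log p$, together with (D2), (S2) and (S3). By (D3) and (S4), condition (R3) holds with
\[
a=\frac{|f_1|}{1+|x|},\qquad c(t)=\Big\|\frac{f_2(\cdot,t)}{1+|x|}\Big\|_\infty+\tfrac12\|\sigma\|_\infty^2A(t).
\]
This proves (i).

By (S1), the curve $(p_t)_{t\in[0,T]}$ is bounded and weak-$*$ continuous in $L^\infty$. For a.e.\ $t$, the function $\log p_t$ is locally Sobolev and bounded above, so $\nabla p_t=p_t\nabla\log p_t$. For $\psi\in C_c^\infty$, It\^o's formula and an integration by parts give
\[
\int p_t\psi-\int p_0\psi=\int_0^t\!\!\int p_s\big(f\cdot\nabla\psi+\tfrac12\sigma^2\Delta\psi\big)=\int_0^t\!\!\int p_s\,v_s\cdot\nabla\psi .
\]
Hence $p$ is an integrable solution of \eqref{eq:C}.

\medskip
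\emph{Step 2: smooth flows.} Put $v^n=v*\eta_n$ and $a^n=a*\eta_n$. Then $v^n\to v$ and $\Div v^n\to\Div v$ in every $L^1(\Omega_R)$, and
\begin{equation}\label{eq:vn}
\Div v^n_t\ge-\Theta_-(t),\qquad|v^n_t(x)|\le2(1+|x|)\big(a^n_t(x)+c(t)\big).
\end{equation}
For fixed $n$, we have $v^n\in L^1([0,T];C^2_\loc)$, and $\|a^n_t\|_\infty\le\|\eta_n\|_\infty\|a_t\|_{L^1}$ is integrable in time. So $v^n$ has a global classical flow of diffeomorphisms $Z^n_t$. By Liouville's formula, its Jacobian is $J^n_t=\exp\int_0^t(\Div v^n_s)(Z^n_s)\,\dd s\ge1/L$. Therefore
\begin{equation}\label{eq:compress}
(Z^n_t)_\#\Leb\le L\Leb,\qquad(Z^n_t)_\#\PP\le K\Leb,\qquad K:=L\|p_0\|_\infty .
\end{equation}
Write $\|Z^n\|=\sup_t|Z^n_t|$. By \eqref{eq:vn},
\[
\log(1+\|Z^n\|)\le\log(1+|x|)+2\int_0^T\big(a^n_t(Z^n_t)+c(t)\big)\,\dd t .
\]
By \eqref{eq:compress}, the integral has expectation at most $K\|a\|_{L^1}+\|c\|_{L^1}$. Markov's inequality gives
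\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\sup_n\PP(\|Z^n\|>R)=0 .
\end{equation}

\emph{Step 3: duality.} Fix $\tau\in(0,T]$ and $\varphi\in C_c^\infty(\R^d)$. The functions $g^n_t:=\varphi\circ Z^n_\tau\circ(Z^n_t)^{-1}$ are bounded by $\|\varphi\|_\infty$. They solve \eqref{eq:T} for $v^n$, as one sees by differentiating $\int g^n_t\psi=\int\varphi(Z^n_\tau)\,\psi(Z^n_t)J^n_t$ in $t$. Thus
\[
\int g^n_t\psi=\int\varphi\psi-\int_t^\tau\!\!\int g^n_s\big(v^n_s\cdot\nabla\psi+\psi\,\Div v^n_s\big)\,\dd x\,\dd s .
\]
Every subsequence has a further subsequence along which $g^n$ converges weak-$*$ in $L^\infty((0,\tau)\times\R^d)$. The right side then converges for every $t$, to a continuous function of $t$. So $g^n_t$ has a weak-$*$ limit $g_t$ for every $t$. By dominated convergence, $g$ is a version of the space-time limit. It therefore solves \eqref{eq:T} for $v$, with $g_\tau=\varphi$.

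Let $u$ be any integrable solution of \eqref{eq:C} on $[0,\tau]$. Since $g^n_0=\varphi(Z^n_\tau)$, along this subsequence $\int u_0\,\varphi(Z^n_\tau)$ tends to $\int u_0g_0$. By Proposition~\ref{prop:product}(b), the limit equals $\int u_\tau\varphi$, which does not depend on the subsequence. Hence, for the whole sequence,
\begin{equation}\label{eq:dual}
\lim_{n\to\infty}\int u_0\,\varphi(Z^n_\tau)=\int u_\tau\,\varphi .
\end{equation}

\emph{Step 4: the variance vanishes.} Fix one of the limits $g$ of Step~3. By Proposition~\ref{prop:product}(a), $pg$ is an integrable solution of \eqref{eq:C}. Expand
\begin{equation}\label{eq:var}
\E\,|\varphi(Z^n_\tau)-g_0|^2=\int p_0\,\varphi^2(Z^n_\tau)-2\int(p_0g_0)\,\varphi(Z^n_\tau)+\int(p_0g_0)\,g_0 .
\end{equation}
The first two integrals tend to $\int p_\tau\varphi^2$, by \eqref{eq:dual} applied to the pairs $(p,\varphi^2)$ and $(pg,\varphi)$. The third equals $\int p_\tau\varphi^2$, by Proposition~\ref{prop:product}(b) applied to $pg$ and $g$. So \eqref{eq:var} tends to $0$.

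Thus $\varphi(Z^n_\tau)$ converges in $L^2(\PP)$ for every $\varphi\in C_c^\infty$. Choose $\varphi(x)=x_i$ on $\overline B_R$ and use \eqref{eq:tight}. It follows that $(Z^n_\tau)_n$ is Cauchy in probability, for every $\tau$.

\medskip
\emph{Step 5: the limit is a flow.} Let $w$ be a continuous compactly supported vector field on $[0,T]\times\R^d$. By \eqref{eq:compress} and the triangle inequality,
\begin{multline}\label{eq:cauchy}
\E\Big[\mathbf 1_{\{\|Z^n\|,\|Z^m\|\le R\}}\int_0^T|v^n_t(Z^n_t)-v^m_t(Z^m_t)|\,\dd t\Big]\\
\le K\|v^n-w\|_{L^1(\Omega_R)}+K\|v^m-w\|_{L^1(\Omega_R)}+\int_0^T\E\,|w_t(Z^n_t)-w_t(Z^m_t)|\,\dd t .
\end{multline}
By Step~4 and bounded convergence, the right side tends to $2K\|v-w\|_{L^1(\Omega_R)}$ as $n,m\to\infty$. This can be made arbitrarily small. In view of \eqref{eq:tight}, the derivatives $\dot Z^n=v^n(Z^n)$ are Cauchy in probability with values in $L^1(0,T;\R^d)$. Let $V$ be their limit, and set $Z_t:=x+\int_0^tV_s\,\dd s$.

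Then $\|Z^n-Z\|\to0$ in probability, and $\Leb$-a.e.\ along a subsequence. Fatou's lemma gives $\int h(Z_t)\,\dd x\le L\int h\,\dd x$ for $0\le h\in C_c(\R^d)$, so $Z$ also satisfies \eqref{eq:compress}. Consequently \eqref{eq:cauchy} holds with $(v,Z)$ in place of $(v^m,Z^m)$. It shows that $v^n(Z^n)\to v(Z)$ in $L^1(0,T;\R^d)$, in probability. Hence $V=v(Z)$, and $Z$ is a regular Lagrangian flow with constant $L$.

\medskip
\emph{Step 6: marginals and uniqueness.} Passing to the limit in \eqref{eq:dual} along the a.e.\ convergent subsequence, we obtain
\begin{equation}\label{eq:rep}
u_t\Leb=(Z_t)_\#(u_0\Leb),\qquad t\in[0,T],
\end{equation}
for every integrable solution $u$ of \eqref{eq:C} on $[0,T]$. The case $u=p$ is (iii).

Let $Y$ be a regular Lagrangian flow of $v$, with any compressibility constant, and let $E$ be a bounded Borel set. The measures $(Y_t)_\#(\mathbf 1_E\Leb)$ have uniformly bounded densities $u_t$, weak-$*$ continuous in $t$. Integrating
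\[
\psi(Y_t)-\psi(x)=\int_0^t(v_s\cdot\nabla\psi)(Y_s)\,\dd s
\]
over $E$ shows that $u$ is an integrable solution of \eqref{eq:C}; the compressibility bound justifies Fubini's theorem. By \eqref{eq:rep}, $\int_E\varphi(Y_t)=\int_E\varphi(Z_t)$ for all such $E$ and all $\varphi\in C_c^\infty$. Take a countable family of $\varphi$ that separates points. Then, for a.e.\ $x$, $Y_t(x)=Z_t(x)$ at all rational times, and hence at all times by continuity. This completes the proof of (ii).
\end{proof}

The computation \eqref{eq:var} can also be made with data prescribed at time $0$. It then produces the inverse of the flow.

\begin{corollary}[Time reversal]\label{cor:reverse}
Under the assumptions of Theorem~\ref{thm:main}, there is a Borel map $G:\R^d\to\R^d$ with $G\circ Z_T=\mathrm{id}$ and $Z_T\circ G=\mathrm{id}$ a.e. For a.e.\ $y$, the curve $\tilde Z_s(y):=Z_{T-s}(G(y))$ starts at $y$ and solves the ODE with velocity $-v_{T-s}$. Moreover $(\tilde Z_s)_\#(p_T\Leb)=p_{T-s}\Leb$ for all $s\in[0,T]$.
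\end{corollary}

\begin{proof}
Let $\varphi(x)=\arctan x_i$. The compactness argument of Step~3, applied to $\varphi\circ(Z^n_t)^{-1}$, gives a solution $g$ of \eqref{eq:T} on $[0,T]$ with $g_0=\varphi$. We have
\[
\E\,|g_T(Z_T)-\varphi|^2=\int p_0\,g_T^2(Z_T)-2\int(p_0g_0)\,g_T(Z_T)+\int(p_0g_0)\,g_0 .
\]
All three integrals equal $\int p_Tg_T^2$: the first two by \eqref{eq:rep} for $p$ and $pg$, and the third by Proposition~\ref{prop:product}(b). Hence $x_i=\tan g_T(Z_T(x))$ a.e. Define $G_i=\tan g_T$ where $|g_T|<\pi/2$, and $G_i=0$ elsewhere. Then $G\circ Z_T=\mathrm{id}$ a.e.

Since $Z_T$ sends $p_0\Leb$ to $p_T\Leb$, it follows that $G$ sends $p_T\Leb$ to $p_0\Leb$ and that $Z_T\circ G=\mathrm{id}$ holds $p_T\Leb$-a.e. As $p_T>0$ a.e., this identity holds $\Leb$-a.e., and $G^{-1}$ of a null set is null. The remaining claims now follow from Theorem~\ref{thm:main}(ii) and (iii).
\end{proof}

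\section{Implications for deterministic sampling}\label{sec:discussion}

\begin{enumerate}
\item \textbf{Smoothed samplers converge path by path.} By Step~5, the trajectories of the mollified PF-ODE started from $\xi\sim p_0$ converge in probability to $Z_t(\xi)$, uniformly in $t$. The argument gives no rate.

\item \textbf{Decoding inverts encoding under the forward assumptions.} In \cite[Corollary~4.12]{Cont}, invertibility and reverse transport are obtained under the extra hypothesis $[\Div v]^+\in L^1([0,T];L^\infty)$. Corollary~\ref{cor:reverse} gives both without it. It does not assert that the reverse flow has bounded compression, which is what the extra hypothesis provides. For general results on the non-intersection of trajectories, see \cite{ABRV}.
\end{enumerate}

\end{document}
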